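# Finite Trace Objectives with Infinite Trace Formulas: Translating LTLf+ to LTL

Claude

*Autonomous unpublished manuscript*

## Abstract

LTLf+ describes infinite traces by quantifying LTLf formulas over their prefixes. It is as expressive as Linear Temporal Logic (LTL), and LTL was recently translated into it at the cost of one exponential. We study the opposite direction. We give a direct translation that turns an LTLf+ formula with $n$ distinct subformulas into an LTL formula with $2^{O(n)}$ distinct subformulas, and hence of length $2^{2^{O(n)}}$. The same bounds hold, with $n$ now the length of the input, when prefix quantifiers and the chop and tight completion operators of the forward translation are nested to any depth. In both settings both bounds are optimal up to the constant in the exponent, for future-only LTL with the connectives $\neg,\wedge,\vee$. In particular, one level of nested prefix quantifiers allows formulas that are doubly exponentially shorter than any LTL equivalent. For unnested input measured by length, we determine the number of subformulas of the output but leave its optimal length open.

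## 1 Introduction

LTL and its finite-trace variant LTLf (De Giacomo and Vardi 2013) are standard languages for temporal objectives in verification, synthesis and planning. LTLf+ (Aminof et al. 2025) connects them. It asks an LTLf formula to hold on some, all, infinitely many, or almost all prefixes of an infinite trace, and it defines exactly the LTL properties.

Weinhuber et al. (2026) made one direction of this equivalence constructive, with a singly exponential translation from LTL to LTLf+. Their translation relies on formulas whose finite and infinite evaluations agree in the limit. It also introduces two operations on co-safety formulas: *chop*, which ignores the last letter, and *tight completion*, which selects the shortest satisfying prefix.

This raises two questions. How are the two evaluations of an arbitrary formula related, and what does it therefore cost to return from LTLf+ to LTL? Does the cost grow if chop, tight completion and the prefix quantifiers may be applied to any formula, including formulas that already contain them?

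We know of no direct translation back to LTL. One can build the doubly exponential DFA of each quantified formula and apply the triply exponential translation of Boker, Lehtinen, and Sickert (2022). This gives fivefold exponential length. The known lower bound, which follows from the automata bounds of Bansal et al. (2023), is singly exponential.

**Contribution.** We show that every prefix splits into at most $2^t$ intervals, where $t$ is the number of temporal subformulas. On each interval, the finite evaluation of a formula equals the infinite evaluation of the same formula with some negations inserted. The sign patterns occur in lexicographic order, so LTL can follow them. This yields a translation with $2^{O(n)}$ distinct subformulas and no auxiliary propositions.

We then show that a nested chop, tight completion or prefix quantifier at most doubles the number of patterns. Unbounded nesting therefore still costs only one exponential.

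Finally, we prove that sharing of subformulas in the output is essential. Written as a tree, the output may need length $2^{2^{\Omega(n)}}$. This holds for an LTLf+ formula with $n$ distinct subformulas, and for a formula of length $n$ with one level of nesting. Theorem 4 collects the bounds, and Appendix A discusses related work.

## 2 Preliminaries

**LTL and LTLf.** Formulas over a finite set of propositions are given by
$$\varphi ::= \mathsf{tt}\mid\mathsf{ff}\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf W\,\varphi .$$
We treat $\to,\leftrightarrow,\mathsf F,\mathsf G$ as abbreviations. Adding the duals $\mathsf R,\mathsf M$ of $\mathsf U,\mathsf W$ changes lengths only by a constant factor.

For an infinite trace $w$ and $i\le n$, we write $w,i\models_{\rm inf}\varphi$ for the LTL semantics and $w[i..n]\models_{\rm fin}\varphi$ for the LTLf semantics, in which $\mathsf X$ is strong. Put $\mathit{last}=\neg\mathsf X\,\mathsf{tt}$ and $\mathsf L\varphi=\mathsf F(\mathit{last}\wedge\varphi)$. Both $\theta=\alpha\,\mathsf U\,\beta$ and $\theta=\alpha\,\mathsf W\,\beta$ satisfy the *expansion law*
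$$\theta\leftrightarrow\beta\vee(\alpha\wedge\mathsf X\theta)$$
at every position that has a successor. On infinite traces, $\alpha\,\mathsf U\,\beta$ is its least solution.

The *length* $|\varphi|$ is the number of nodes of the syntax tree. The *size* $\|\varphi\|$ is the number of distinct subformulas. Thus $\|\varphi\|\le|\varphi|<2^{\|\varphi\|}$.

**LTLf+.** Let $\varphi$ be an LTLf formula. The *leaf* $\exists\varphi$ holds at position $i$ if $w[i..n]\models_{\rm fin}\varphi$ for some $n\ge i$. The leaf $\forall\exists\varphi$ holds if this is so for infinitely many $n$. Their duals are $\forall\varphi=\neg\exists\neg\varphi$ and $\exists\forall\varphi=\neg\forall\exists\neg\varphi$. An LTLf+ formula is a Boolean combination of leaves, evaluated at position 0.

**Nested LTLf+.** The *completion index* $c_\varphi(i)$ is the least $n\ge i$ with $w[i..n]\models_{\rm fin}\varphi$, or $\infty$ if there is none. *Nested LTLf* adds three unary operators to LTLf, which may occur anywhere:
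$$\begin{aligned}
w[i..n]\models_{\rm fin}\exists\varphi&\iff n\ge c_\varphi(i),\\
w[i..n]\models_{\rm fin}\mathsf{tight}(\varphi)&\iff n=c_\varphi(i),\\
w[i..n]\models_{\rm fin}\mathsf{chop}(\varphi)&\iff n>i\text{ and }w[i..n-1]\models_{\rm fin}\varphi .
\end{aligned}$$
Again $\forall\varphi=\neg\exists\neg\varphi$. The last two clauses turn the properties that Weinhuber et al. (2026) prove for co-safety formulas into definitions, with chop made false on one-letter traces. A *nested LTLf+* formula is an LTL formula whose atoms may be leaves over nested LTLf formulas.

**Signals.** A *signal* $x$ assigns to every trace and position $i$ a value $x_i$ from a finite set. We *define* it by giving, for each value $a$, an LTL formula $[x=a]$ that holds exactly where $x_i=a$. A signal $\mu$ whose values are maps is defined by formulas $[\mu(k)=l]$.

The *cost* of a construction is the number of new subformulas it creates, so costs add. Applying a Boolean circuit to the values of defined signals at $i$ and $i+1$ has cost linear in the circuit. We write $[M]=\{1,\dots,M\}$.

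## 3 Tracking Prefixes

**Intuition.** Compare the value of $a\,\mathsf U\,b$ on $w[i..n]$ with its value on the infinite suffix from $i$. The two agree up to the last position $i\le n$ at which $a\wedge\neg b$ fails. From there to $n$ both are constant. So the finite evaluation first follows $a\,\mathsf U\,b$ and then possibly $\neg(a\,\mathsf U\,b)$, and it never switches back. The next definition captures this behavior.

**Definition 1 (Tracker).** A *tracker* of *width* $K$ consists of a linearly ordered set $C$ of $K$ *names* and defined signals $s_i\in C$ and $\mu_i:C\to C$ such that always
$$\mu_i(k)\le k .$$
The name of the endpoint $n$ at position $i\le n$ is given by
$$\nu(n,n)=s_n,\qquad \nu(i,n)=\mu_i(\nu(i+1,n))\quad\text{for }i<n.$$
The tracker *tracks* $\varphi$ if it comes with LTL formulas $\varphi^k$, for $k\in C$, such that for all $w$ and $i\le n$,
$$w[i..n]\models_{\rm fin}\varphi\iff w,i\models_{\rm inf}\varphi^{\nu(i,n)} .$$

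The tracker of width 1 tracks propositions and constants. A tracker for $\alpha$ and $\beta$ also tracks $\neg\alpha$, $\alpha\wedge\beta$ and $\alpha\vee\beta$, at cost $O(K)$. A temporal operator needs one more bit.

**Lemma 1.** *Let a tracker of width $K$ track $\alpha$ and $\beta$, and let $\theta$ be $\mathsf X\alpha$, $\alpha\,\mathsf U\,\beta$ or $\alpha\,\mathsf W\,\beta$. At cost $O(K^2)$ we obtain a tracker of width $2K$ for $\theta$ and for all formulas tracked before.*

*Proof.* Let $\vartheta^k$ be the LTL formula $\mathsf X\alpha^k$, $\alpha^k\,\mathsf U\,\beta^k$ or $\alpha^k\,\mathsf W\,\beta^k$, respectively. The new names are $C\times\{0,1\}$, ordered lexicographically. Formulas tracked before ignore the new bit, and
$$\theta^{(k,0)}=\vartheta^k,\qquad\theta^{(k,1)}=\neg\vartheta^k .$$
For each position and each $k$, exactly one bit $b$ gives $\theta^{(k,b)}$ a prescribed truth value.

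The start name at $i$ is $(s_i,b)$. Its prescribed value is that of $\theta$ on $w[i..i]$, which is the value at $i$ of $\mathsf{ff}$, $\beta^{s_i}$ or $\alpha^{s_i}\vee\beta^{s_i}$, respectively.

The new map at $i$ sends $(k,b)$ to $(l,b')$ with $l=\mu_i(k)$. The prescribed value is the value at $i$ of $\mathsf X\alpha^k$ if $\theta=\mathsf X\alpha$, and of
$$\beta^l\vee\bigl(\alpha^l\wedge\mathsf X\theta^{(k,b)}\bigr)$$
otherwise. Downward induction on $i$, with the expansion law on finite traces, shows that $\theta$ is tracked. Each pair of names costs $O(1)$.

It remains to check $(l,b')\le(k,b)$. This is immediate unless $l=k$ and $b=0$. In that case the prescribed value is that of $\vartheta^k$, by definition for $\mathsf X$ and by the expansion law on infinite traces otherwise. Hence $b'=0$. ∎

Treating the subformulas bottom-up gives the following.

**Corollary 1.** *An LTLf formula $\varphi$ with $t$ distinct temporal subformulas has a tracker with names $\{0,1\}^t$, at cost $O(4^t+2^t\|\varphi\|)$. The formula $\varphi^k$ is $\varphi$ with a negation inserted above each temporal subformula whose bit in $k$ is 1.*

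Since $\nu(0,n)\le\dots\le\nu(n,n)$, this is the decomposition into at most $2^t$ intervals described in Section 1.

## 4 Translating LTLf+ to LTL

On a given trace, a tracker arranges the pairs $(i,k)$ in a forest, in which the parent of $(i+1,k)$ is $(i,\mu_i(k))$. We count a node among its own descendants. Then $\nu(i,n)=k$ holds exactly when $(n,s_n)$ is a descendant of $(i,k)$. Prefix quantifiers thus become reachability questions.

**Definition 2 (Reachability formulas).** For a family $T=(T_l)_{l\in C}$ of LTL formulas, define by downward recursion on $k$
$$R_k[T]=[\mu(k)=k]\ \mathsf U\ \Bigl(T_k\vee\bigvee_{l>k}\bigl([\mu(l)=k]\wedge\mathsf XR_l[T]\bigr)\Bigr).$$
Let $E_k$ be $R_k[T]$ for $T_l=[s=l]$. Let $I_k$ be $R_k[T]$ for $T_l=\mathsf G([\mu(l)=l]\wedge E_l)$.

A branch starting at $(i,k)$ keeps the name $k$ until it moves to a larger one. By induction, $R_k[T]$ therefore holds at $i$ if and only if $(i,k)$ has a descendant $(j,l)$ with $T_l$ true at $j$. The total cost is $O(K^2)$.

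**Theorem 1.** *If a tracker tracks $\varphi$, then at every position of every infinite trace*
$$\exists\varphi\equiv\bigvee_{k\in C}(\varphi^k\wedge E_k),\qquad\forall\exists\varphi\equiv\bigvee_{k\in C}(\varphi^k\wedge I_k).$$
*In particular, a leaf over an LTLf formula $\varphi$ with $t$ distinct temporal subformulas has an LTL equivalent of size $O(4^t+2^t\|\varphi\|)$.*

*Proof.* The formula $E_k$ holds at $i$ if and only if $\nu(i,n)=k$ for some $n$. This gives the first equivalence. As $C$ is finite, the second follows once we show that $I_k$ holds at $i$ if and only if $\nu(i,n)=k$ for infinitely many $n$.

($\Rightarrow$) For some $l$ and all large $j$, the node $(j,l)$ descends from $(i,k)$ and $E_l$ holds at $j$. So for all large $j$ there is an $n\ge j$ with $\nu(i,n)=k$.

($\Leftarrow$) The descendants $(j,l)$ of $(i,k)$ with $E_l$ true at $j$ form an infinite, finitely branching tree. By König's lemma it has an infinite branch. Names do not decrease along the branch, so they are eventually equal to some $l$. From then on $\mathsf G([\mu(l)=l]\wedge E_l)$ holds.

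The size bound follows from Corollary 1. ∎

## 5 Translating Nested Tight Completion

A nested $\exists\varphi$ depends on both ends of the current infix, so Theorem 1 cannot replace it by an LTL formula. We construct a tracker for it instead. The width must grow by no more than a constant factor, since even squaring it at each level would give a doubly exponential bound.

Fix a tracker of width $K$ for $\varphi$.

**Definition 3 (First endpoints).** Let $f_i(k)$ be the least $n\ge i$ with $\nu(i,n)=k$, or $\infty$. Let $F_i$ be the set of finite values of $f_i$.

Finite values of $f_i$ at distinct names are distinct. With $\min\emptyset=\infty$,
$$f_i(k)=\begin{cases}i&\text{if }s_i=k,\\ \min\{f_{i+1}(k'):\mu_i(k')=k\}&\text{otherwise.}\end{cases}\tag{1}$$
Hence $i\in F_i\subseteq\{i\}\cup F_{i+1}$ and $|F_i|\le K$. Moreover, $c_\varphi(i)$ is the least $f_i(k)$ with $\varphi^k$ true at $i$. To compare $n$ with $c_\varphi(i)$, it is thus enough to know where $n$ lies relative to $F_i$.

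**Lemma 2.** *The conditions $f_i(k)<f_i(l)$, for all $k\ne l$, can be defined at cost $K^{O(1)}$.*

The place of $n$ relative to $F_i$ can move both up and down as $i$ decreases, so it is not yet a name. Its update does preserve order, and the next lemma shows that this suffices.

**Lemma 3.** *Let $\lambda_i:[M]\to[M]$ be a defined signal of order-preserving maps. At cost $M^{O(1)}$ we can define permutations $\sigma_i$ of $[M]$ such that $\sigma_i^{-1}\lambda_i\sigma_{i+1}(k)\le k$ for all $i$ and $k$.*

Both lemmas are proved in Appendix B.

**Lemma 4.** *If $\varphi$ has a tracker of width $K$, then each of $\mathsf{chop}(\varphi)$, $\exists\varphi$ and $\mathsf{tight}(\varphi)$ has a tracker of width at most $2K$, at cost $K^{O(1)}$.*

*Proof.* For chop, add a greatest name $\top$, make it the start name everywhere, and put $\mu_i(\top)=s_i$. The new name of $n>i$ at $i$ is $\nu(i,n-1)$. We attach $\mathsf{ff}$ to $\top$ and $\varphi^k$ to every old name $k$.

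For the other two operators, let
$$\rho(i,n)=|\{m\in F_i:m<n\}|+|\{m\in F_i:m\le n\}|\in[2K].$$
Then $n$ is smaller than, equal to, or larger than the $a$-th element of $F_i$ according as $\rho(i,n)$ is smaller than, equal to, or larger than $2a-1$.

Let $J_i$ be the set of those $a$ for which the $a$-th element of $F_{i+1}$ exists and belongs to $F_i$. Since $|J_i|\le K-1$,
$$\lambda_i(r)=2+|\{a\in J_i:2a-1<r\}|+|\{a\in J_i:2a-1\le r\}|$$
is an order-preserving map on $[2K]$. We have $\rho(n,n)=1$, and $\rho(i,n)=\lambda_i(\rho(i+1,n))$ for $i<n$.

By (1), $f_{i+1}(k)$ belongs to $F_i$ if and only if it is finite, $\mu_i(k)\ne s_i$, and it is the least value of $f_{i+1}$ on the names with image $\mu_i(k)$. Finiteness is defined by $E_k$. The index of a finite value is one plus the number of smaller values. So, given Lemma 2, circuits of size $K^{O(1)}$ compute $\lambda_i$. They also decide whether $c_\varphi(i)$ is finite and, if so, compute its index $a_i$ in $F_i$.

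Apply Lemma 3 to $\lambda$. The new tracker has names $[2K]$, start name $\sigma_i^{-1}(1)$ and maps $\sigma_i^{-1}\lambda_i\sigma_{i+1}$. The name of $n$ at $i$ is then $\sigma_i^{-1}(\rho(i,n))$. For $\exists\varphi$, the formula attached to $k$ states that $c_\varphi(i)$ is finite and $\sigma_i(k)\ge2a_i-1$. For $\mathsf{tight}(\varphi)$ it states the same with equality. ∎

**Theorem 2.** *Every nested LTLf+ formula $\Psi$ has an LTL equivalent of size $2^{O(|\Psi|)}$.*

*Proof.* We build a tracker of width at most $2^{|\varphi|}$ for each nested LTLf subformula $\varphi$, by induction on the syntax tree. At a binary operator we first take the product of the two trackers, ordered lexicographically, which tracks both operands. By Lemmas 1 and 4, each operator then at most doubles the width. Each node has cost polynomial in its width, and costs add. Theorem 1 replaces each leaf by an LTL formula that is equivalent to it at all positions. ∎

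## 6 Lower Bounds

The bound on size follows from a standard argument (Etessami, Vardi, and Wilke 2002; Markey 2003; Bansal et al. 2023), which we recall for completeness.

**Proposition 1.** *Every LTL equivalent of $\forall\bigl(\mathsf Lb\to\mathsf F(\neg b\wedge\bigwedge_{j\le\ell}(a_j\leftrightarrow\mathsf La_j))\bigr)$ has size $\Omega(2^\ell)$.*

*Proof.* For $S\subseteq\{0,1\}^\ell$, let $u_S$ list $S$ with $b$ false, and let $v_S$ list $S$ with $b$ true. The trace $u_Sv_T\emptyset^\omega$ is a model if and only if $T\subseteq S$. Accepting runs of a Büchi automaton on the traces $u_Sv_S\emptyset^\omega$ must therefore be in pairwise distinct states after $u_S$. So $2^{2^\ell}$ states are needed. An LTL formula of size $m$ has a Büchi automaton with $2^{O(m)}$ states (Vardi and Wolper 1994). ∎

This argument bounds size, so by Theorem 2 it cannot give a second exponential. For length we use the following words.

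**Definition 4 (Blocks).** Take *headers* $h_d^\gamma$ and *tags* $t_d^\gamma$, with levels $d\in[D]$ and colors $\gamma\in\{0,1\}$. The only $0$-block is the empty word, and it is true. For $d\ge1$, a *$d$-block* is a word
$$h_d^\gamma\ t_d^{\gamma_1}B_1\cdots t_d^{\gamma_m}B_m\qquad(m\ge0)$$
with $(d-1)$-blocks $B_j$. It is *true* if some $B_j$ with $\gamma_j=\gamma$ is true, and *false* otherwise.

**Proposition 2.** *Let $\ell\ge2$ and $D=2^{\ell-1}-1$. There is a formula $\exists\varphi$ over $\ell+1$ propositions that, for every $D$-block $B$, holds on $B\emptyset^\omega$ exactly when $B$ is true. We can choose $\varphi$ in LTLf with size $O(\ell)$, or in nested LTLf with length $O(\ell)$ and one level of nested quantifiers.*

*Proof.* Give $t_d^\gamma$ the rank $2d$ and $h_d^\gamma$ the rank $2d+1$. Encode the rank by bits $b_1,\dots,b_\ell$, most significant first, and the color by a proposition $\mathit{col}$. Headers are the letters with $b_\ell$.

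Consider a prefix that ends in a tag of level 1. The headers and tags on the path to this tag are exactly the positions whose rank exceeds all later ranks in the prefix. If $\mathit{anc}$ defines these positions, we can take
$$\varphi=\mathsf L(\text{rank}=2)\wedge\mathsf G\Bigl((\mathit{anc}\wedge b_\ell)\to\bigl(\mathit{col}\leftrightarrow\mathsf X(\neg\mathit{anc}\ \mathsf U\ (\mathit{anc}\wedge\mathit{col}))\bigr)\Bigr).$$

With nesting, put $\mathit{anc}=\forall(\mathit{last}\vee\mathit{cmp}_1)$, where $\mathit{cmp}_{\ell+1}=\mathsf{ff}$ and
$$\mathit{cmp}_j=(b_j\wedge\neg\mathsf Lb_j)\vee\bigl((b_j\vee\neg\mathsf Lb_j)\wedge\mathit{cmp}_{j+1}\bigr).$$
Here $\mathit{cmp}_1$ says that the current rank exceeds the last one.

Without nesting, put $\mathit{gt}_1=\mathsf{ff}$, $\mathit{eq}_1=\mathsf{tt}$, and
$$\begin{aligned}
\mathit{mx}_j&=\neg\mathit{gt}_j\ \mathsf U\ ((\mathit{gt}_j\vee\mathit{eq}_j)\wedge b_j),\\
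\mathit{gt}_{j+1}&=\mathit{gt}_j\vee(\mathit{eq}_j\wedge b_j\wedge\neg\mathsf X\mathit{mx}_j),\\
\mathit{eq}_{j+1}&=\mathit{eq}_j\wedge(b_j\leftrightarrow\mathsf X\mathit{mx}_j).
\end{aligned}$$
By backward induction on positions, $\mathit{mx}_j$ is bit $j$ of the largest rank from the current position on. The formulas $\mathit{gt}_j$ and $\mathit{eq}_j$ compare the first $j-1$ bits of the current rank with those of the largest later rank, which is 0 at the last position. So we take $\mathit{anc}=\mathit{gt}_{\ell+1}$. ∎

**Theorem 3.** *Let $z$ be an infinite trace and $\psi^*$ an LTL formula such that, for every $D$-block $B$, the trace $Bz$ satisfies $\psi^*$ exactly when $B$ is true. Then $|\psi^*|\ge2^{\lfloor(D-1)/2\rfloor}$.*

**Intuition.** A formula is evaluated from right to left, so it meets a true sub-block before it meets the header. Across a long stretch of false sub-blocks it must remember one of three facts: no true sub-block was seen, one of color 0 was seen, or one of color 1 was seen. We show that a single part of the syntax tree that notices the sub-block can produce only two outcomes. Either two disjoint parts notice it, or one color is missed.

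For the rest of the section fix $\psi^*$. All formulas have length at most $|\psi^*|$ and use the same finite set of propositions.

**Definition 5 (States and runs).** A *state* of $\psi$ is any assignment of truth values to the nodes of its syntax tree. For a letter $a$ and a state $q$, the state $a\cdot q$ is computed bottom-up:

- constants take their own values, and propositions are read from $a$;
- Boolean nodes use the new values of their children;
- a node $\mathsf X\alpha$ receives $q(\alpha)$;
- a $\mathsf U$- or $\mathsf W$-node $\theta$ receives $\beta\vee(\alpha\wedge q(\theta))$, using the new values of its operands $\alpha,\beta$.

We extend this to words by $uv\cdot q=u\cdot(v\cdot q)$. The *run* of $u$ from $q$ visits the states $u'\cdot q$ for the non-empty suffixes $u'$ of $u$. We write $u\approx v$ if, for every formula and every state $q$, the runs of $u$ and $v$ from $q$ end in the same state and visit the same set of states.

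If $q$ holds the actual truth values on $z$, then $u\cdot q$ holds those on $uz$.

For $1\le d<D$, let $S_d$ be the set of all concatenations of words $t_{d+1}^\gamma B$ with $B$ a false $d$-block. It includes the empty word.

**Lemma 5.** *There is a non-empty $e_d\in S_d$ with $e_dye_d\approx e_d$ for all $y\in S_d$.*

Choose colors $x_1,\dots,x_D$ independently and uniformly at random, and put
$$P_1=t_1^{x_1},\quad N_1=\varepsilon,\qquad P_{d+1}=e_d\,t_{d+1}^{x_{d+1}}h_d^{x_d}P_d\,e_d,\quad N_{d+1}=e_d .$$
The block $h_d^\gamma P_d$ is true exactly when $\gamma=x_d$, and $h_d^\gamma N_d$ is always false. In particular, for $d<D$ both $P_d$ and $N_d$ are suffixes of words in $S_d$.

**Definition 6 (Active, quiet, firing).** Let $q$ be a state of $\psi$.

- The pair $(\psi,q)$ is *$d$-active* if $P_d\cdot q\ne N_d\cdot q$.
- For $d<D$, it is *$d$-quiet* if the root keeps the value it has in $q$ throughout the run of every word of $S_d$ from $q$.
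- A $d$-quiet pair *fires* if, for some color $\gamma$, the root changes its value in the run of $e_dt_{d+1}^\gamma h_d^{x_d}P_d$ from $q$.

Being quiet does not depend on the random colors. Being active and firing are events determined by $x_1,\dots,x_d$.

**Definition 7 (Pieces).** Fix $d<D$ and a state $r$ of $\psi$. Write $e=e_d$ and $q=e\cdot r$, so that $e\cdot q=q$. A $\mathsf U$- or $\mathsf W$-node is *frozen* if its left operand is true and its right operand is false throughout the run of $e$ from $q$.

Cut the two edges below every frozen node, and turn that node into the constant given by its value in $q$. The resulting formulas are the *pieces*. We pair each piece $\pi$ with the state $q|_\pi$. The *top* piece is the one that contains the root of $\psi$.

The pieces do not depend on the random colors, and their lengths sum to $|\psi|$. While the frozen nodes keep their values, a run of $\psi$ restricts to a run of each piece. Put
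$$q_\gamma=e\,t_{d+1}^\gamma h_d^{x_d}P_d\cdot q,$$
so that $P_{d+1}\cdot r=q_{x_{d+1}}$ and $N_{d+1}\cdot r=q$.

**Lemma 6.** *All pieces except the top one are $d$-quiet. If none of these fires, then $q_0=q_1=q$.*

**Lemma 7.** *If no piece is $d$-active, then $q_0=q_1=q$. If exactly one piece is $d$-active, then two of $q,q_0,q_1$ are equal.*

Lemmas 5–7 are proved in Appendix C.

*Proof of Theorem 3.* Let $\mathit{act}_d$ be the maximum of $\Pr[(\psi,r)\text{ is $d$-active}]/|\psi|$ over all pairs $(\psi,r)$. Let $\mathit{fire}_d$ be the maximum of $\Pr[(\psi,r)\text{ fires}]/|\psi|$ over all $d$-quiet pairs. Lemma 6 and a union bound over the pieces give
$$\mathit{act}_{d+1}\le\mathit{fire}_d\qquad(d<D).\tag{2}$$
We next show
$$\mathit{fire}_{d+1}\le\mathit{act}_d/2\qquad(d+1<D).\tag{3}$$

Let $(\psi,r)$ be $(d+1)$-quiet, form its pieces at level $d$, and write $\gamma=x_{d+1}$. The root does not change in the run of $P_{d+1}$, because this is a suffix of a word in $S_{d+1}$. After the header, the state is $h_{d+1}^\gamma\cdot q_\gamma$. If $q_\gamma=q$ or $q_\gamma=q_{1-\gamma}$, this state is also reached from $r$ by the false block
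$$h_{d+1}^\gamma e\qquad\text{or}\qquad h_{d+1}^\gamma\,e\,t_{d+1}^{1-\gamma}h_d^{x_d}P_d\,e,$$
respectively. Quietness then prevents firing. So firing requires $q_\gamma\notin\{q,q_{1-\gamma}\}$.

Condition on $x_1,\dots,x_d$, and let $m$ be the number of $d$-active pieces. By Lemma 7, no color meets this requirement if $m=0$, and at most one does if $m=1$. For every $m$, the conditional probability of firing is therefore at most $m/2$. The expectation of $m$ is at most $\mathit{act}_d\cdot|\psi|$, which proves (3).

Since $\mathit{act}_1,\mathit{act}_2\le1$, inequalities (2) and (3) give $\mathit{act}_D\le2^{-\lfloor(D-1)/2\rfloor}$. Let $r$ hold the truth values of the nodes of $\psi^*$ on $z$. The formula $\psi^*$ distinguishes $h_D^{x_D}P_Dz$ from $h_D^{x_D}N_Dz$, so $(\psi^*,r)$ is $D$-active with probability 1. Hence $1\le\mathit{act}_D\cdot|\psi^*|$. ∎

## 7 Putting It All Together

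We can now state the cost of the translation in full.

**Theorem 4.** *The worst-case size and length of a smallest equivalent LTL formula, in the syntax of Section 2, are as follows.*

| Input | Size | Length |
|---|---|---|
| LTLf+ of size $n$ | $2^{\Theta(n)}$ | $2^{2^{\Theta(n)}}$ |
| nested LTLf+ of length $n$ | $2^{\Theta(n)}$ | $2^{2^{\Theta(n)}}$ |
| LTLf+ of length $n$ | $2^{\Theta(n)}$ | between $2^{\Omega(n)}$ and $2^{2^{O(n)}}$ |

*In each row, an equivalent formula with shared subformulas can be computed in time $2^{O(n)}$.*

*Proof.* Theorems 1 and 2 give the upper bounds on size, and their constructions take time polynomial in the stated costs. The upper bounds on length follow from $|\psi|<2^{\|\psi\|}$. The formula of Proposition 1 has length $O(\ell)$, which gives the bounds $2^{\Omega(n)}$ in all rows. By Theorem 3, every LTL equivalent of either formula of Proposition 2 has length at least $2^{2^{\ell-2}-1}$. This gives the remaining two bounds. ∎

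The translation also applies on finite traces. There it covers the interval logic BE of prefixes and suffixes under the homogeneity assumption (Della Monica et al. 2023).

**Corollary 2.** *Every nested LTLf formula of length $n$ has an LTLf equivalent of size $2^{O(n)}$. So does every BE formula of length $n$, over finite words and under homogeneity.*

*Proof.* Translate $\exists(\varphi\wedge\mathsf L\,\mathit{end})$, with a fresh proposition $\mathit{end}$, into an LTL formula $\psi$. A finite trace satisfies $\varphi$ if and only if $\psi$ holds after we mark its last letter with $\mathit{end}$ and append $\emptyset^\omega$.

On $\emptyset^\omega$, every subformula $\theta$ of $\psi$ has a constant value $v_\theta$. Recursively replace

- $\mathit{end}$ by $\mathit{last}$;
- $\mathsf X\alpha$ by $\mathsf X\alpha\vee(\mathit{last}\wedge v_\alpha)$;
- each $\mathsf U$- or $\mathsf W$-formula $\theta$ with operands $\alpha,\beta$ by $\alpha\,\mathsf U\,(\beta\vee(\alpha\wedge\mathit{last}\wedge v_\theta))$.

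The result is an LTLf equivalent of $\varphi$ of size $O(\|\psi\|)$. For BE, read $p$ as $\mathsf Gp$, $\langle B\rangle\varphi$ as $\mathsf{chop}(\exists\varphi)$, and $\langle E\rangle\varphi$ as $\mathsf{XF}\varphi$. ∎

## 8 Conclusion

We showed that LTLf+ translates into LTL with exponentially many subformulas. The same holds, in terms of input length, when prefix quantifiers, chop and tight completion are nested freely. Procedures for LTL whose cost depends on the number of distinct subformulas thus apply to the nested logic with one more exponential. Without sharing in the output, a second exponential is unavoidable.

One case of Theorem 4 remains open. Our doubly exponential lower bound uses either sharing or one level of nesting in the input. We do not know whether every unnested LTLf+ formula of length $n$ has an LTL equivalent of length $2^{n^{O(1)}}$. The proof of Theorem 3 also uses that each node of a formula has a polarity, so it does not cover LTL with $\leftrightarrow$ as a primitive.

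## A Related Work

**Finite and infinite traces.** Aminof et al. (2025) prove that LTLf+ and LTL are equally expressive, without bounding the translation. Weinhuber et al. (2026) translate from LTL to LTLf+. The completion index, chop and tight completion are taken from their paper. The linear reduction from LTLf to LTL (De Giacomo and Vardi 2013; Duret-Lutz 2026) handles one endpoint marked by a fresh proposition. A prefix quantifier ranges over all endpoints, none of them marked. The general translation of Boker, Lehtinen, and Sickert (2022) starts from deterministic counter-free automata, which our construction never builds.

**Interval logics.** Bozzelli et al. (2019) show that homogeneous BE is as expressive as LTL on finite words and at least exponentially more succinct. Della Monica et al. (2023) prove its satisfiability problem EXPSPACE-complete through an equisatisfiable normal form with fresh propositions. Their exponential bound on the endpoints of overlapping prefix-minimal intervals is the precursor of our bound on $F_i$. Corollary 2 gives an equivalent formula over the original propositions, and it also allows until in the input.

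**Techniques.** Viewing a temporal formula as a cascade of one-bit components is classical (Cohen, Perrin, and Pin 1993). Definition 2 and Lemma 2 use the standard conversion of very weak automata to LTL (Löding and Thomas 2000). The comparison of lower and upper trajectories in Appendix B resembles monotone coupling (Propp and Wilson 1996). Lower bounds on the length of modal and branching-time formulas have been obtained with formula-size games (Adler and Immerman 2003; French et al. 2013). Theorem 3 uses idempotent words and averaging instead.

## B Supplementary Material for Section 5

**Proof of Lemma 2.** Identify $C$ with $[K]$. We define formulas $Q_{k,l}$ for $f_i(k)<f_i(l)$ by downward recursion on $k+l$. For a truth value $y$, let $H[y]$ be
$$[s=k]\vee\Bigl(\neg[s=l]\wedge\bigvee_{k'\ge k}\Bigl([\mu(k')=k]\wedge\mathsf XE_{k'}\wedge\bigwedge_{l'\ge l,\ l'\ne k'}\bigl([\mu(l')=l]\to Y_{k',l'}\bigr)\Bigr)\Bigr).$$
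Here $Y_{k,l}=y$, and $Y_{k',l'}=\mathsf XQ_{k',l'}$ for all other pairs. Put
$$Q_{k,l}=H[\mathsf{tt}]\ \mathsf U\ H[\mathsf{ff}].$$
The total cost is $O(K^4)$.

Let $y_i$ be the truth value of $f_i(k)<f_i(l)$. By (1) and the induction hypothesis, $y_i$ is the value of $H[y_{i+1}]$ at $i$. Since $H$ is monotone in $y$, the sequence $(y_i)$ satisfies the expansion law of $Q_{k,l}$. So $Q_{k,l}$ at $i$ implies $y_i$.

Conversely, suppose that $y_i$ holds and $Q_{k,l}$ fails at $i$. Then at every $j\ge i$, $y_j$ holds and $H[\mathsf{ff}]$ fails. In particular $s_j\notin\{k,l\}$ and $f_j(k)$ is finite. Let $k'$ attain the minimum for $f_j(k)$ in (1). If $k'\ne k$, its disjunct does not mention $y$ and makes $H[\mathsf{ff}]$ true. Hence $k'=k$, and $f_j(k)=f_{j+1}(k)$ for all $j\ge i$. This finite constant contradicts $f_j(k)\ge j$. ∎

For Lemma 3 we first define a single trajectory.

**Lemma 8.** *Let $\lambda_i:[M]\to[M]$ be a defined signal of order-preserving maps. At cost $M^{O(1)}$ we can define a signal $x$ with $x_i=\lambda_i(x_{i+1})$ for all $i$.*

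*Proof.* For $1\le a\le b\le M$, consider the equations
$$x_i=\max\bigl(a,\min(b,\lambda_i(x_{i+1}))\bigr)\qquad(i\ge0).\tag{4}$$
They describe the fixpoints of a monotone operator on $[M]^{\mathbb N}$, so they have a least solution $x^{a,b}$. We define these signals by induction on $b-a$. The signal $x^{a,a}$ is constant, and $x^{1,M}$ is the one required.

Let $a<b$, and write $x=x^{a,b}$, $u=x^{a,b-1}$ and $v=x^{a+1,b}$. The three operators are ordered pointwise, so $u\le x\le v$. Let $\mathit{high}$ hold at $i$ if $\lambda_i(u_{i+1})\ge b$, and let $\mathit{low}$ hold at $i$ if $\lambda_i(v_{i+1})\le a$. These conditions exclude each other. Put
$$y_i=\begin{cases}v_i&\text{if }\neg\mathit{low}\ \mathsf U\ \mathit{high}\text{ holds at }i,\\u_i&\text{otherwise.}\end{cases}$$
Then $y$ satisfies (4) at every $i$:

- If $\mathit{high}$ holds, then $\lambda_i(y_{i+1})\ge b$ and $y_i=v_i=b$.
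- If $\mathit{low}$ holds, then $\lambda_i(y_{i+1})\le a$ and $y_i=u_i=a$.
- Otherwise $y$ follows the same signal at $i$ and $i+1$. Since $\lambda_i(u_{i+1})\le b-1$ and $\lambda_i(v_{i+1})\ge a+1$, both $u$ and $v$ satisfy (4) at $i$.

Hence $x\le y$. Where the until formula fails, $y_i=u_i\le x_i$. Where it holds, $\mathit{high}$ holds at some $j\ge i$. Then $x_j=b=y_j$, and two solutions of (4) that agree at $j$ agree at all earlier positions. So $y=x$.

Each of the $O(M^2)$ pairs $(a,b)$ needs one until and a circuit of polynomial size. ∎

**Proof of Lemma 3.** We use induction on $M$, the case $M=1$ being trivial. Take $x$ from Lemma 8. Let $\iota_i:[M-1]\to[M]\setminus\{x_i\}$ be the increasing bijection. Extend its inverse to an order-preserving map $\kappa_i:[M]\to[M-1]$ by $\kappa_i(x_i)=\min(x_i,M-1)$.

The maps $\lambda'_i=\kappa_i\lambda_i\iota_{i+1}$ preserve order, so the induction hypothesis gives permutations $\sigma'_i$ for them. Put
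$$\sigma_i(1)=x_i,\qquad\sigma_i(k+1)=\iota_i(\sigma'_i(k)).$$
Then $\lambda_i\sigma_{i+1}(1)=\sigma_i(1)$. The value $\lambda_i\sigma_{i+1}(k+1)$ is either $x_i=\sigma_i(1)$, or it equals $\iota_i\lambda'_i\sigma'_{i+1}(k)=\sigma_i(l+1)$ for some $l\le k$. This is the required inequality. There are $M$ rounds, each of cost $M^{O(1)}$. ∎

## C Supplementary Material for Section 6

**Proof of Lemma 5.** The relation $\approx$ is a congruence. It has finite index because there are finitely many formulas and states.

We claim that $u^m\cdot q$ is eventually constant in $m$ for every non-empty word $u$. Suppose this holds on the proper descendants of a node. For large $m$, each further copy of $u$ produces the same run on these descendants. By Definition 5, it then either sets the node to a fixed value or leaves its value unchanged. The claim follows by induction on the tree. Consequently $u^m\approx u^{m+1}$ for large $m$.

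The non-empty words of $S_d$ thus form, modulo $\approx$, a finite semigroup $S$ whose subgroups are all trivial. The minimal ideal of a finite semigroup contains an idempotent $e$, and $eSe$ is a group with identity $e$ (see Pin 1986). So $eSe=\{e\}$, and any representative of $e$ serves as $e_d$. ∎

The remaining proofs use the notation of Definition 7.

**Lemma 9.**

1. *For every $y\in S_d$ we have $ey\cdot q=q$. In the run of $y$ from $q$, all frozen nodes and their operands keep their values.*
2. *For every piece $\pi$ and every state $r'$ of $\pi$, we have $e\cdot r'=q|_\pi$.*

*Proof.* (1) We have $ey\cdot q=eye\cdot q=e\cdot q=q$. The run of $y$ from $q$ is part of the run of $eye$ from $q$, which visits the same states as the run of $e$ from $q$. In all these states, including $q$, each frozen node has a true left operand and a false right operand. Each step therefore copies its value.

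(2) We proceed bottom-up. Suppose that $e\cdot r'$ agrees with $q$ on the proper descendants of a node of $\pi$. Then the runs of $e$ from $e\cdot r'$ and from $q|_\pi$ agree on these descendants.

The final value of the node does not depend on its initial value. For a $\mathsf U$- or $\mathsf W$-node this is because it is not frozen, so some step overwrites it. For other nodes it is immediate. So $ee\cdot r'$ agrees with $q$ at the node, and $ee\cdot r'=e\cdot r'$. ∎

**Proof of Lemma 6.** The root of a piece other than the top one is an operand of a frozen node. So the piece is quiet by Lemma 9(1).

Suppose that none of these pieces fires, and consider the run of $e\,t_{d+1}^\gamma h_d^{x_d}P_d$ from $q$. By induction on the steps, and bottom-up within each step, every piece follows its own run and every frozen node keeps its value. The last factor read is $e$, so each piece ends in its restriction of $q$ by Lemma 9(2). ∎

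**Proof of Lemma 7.** Put $y_\gamma=t_{d+1}^\gamma h_d^{x_d}N_d\in S_d$. The words $P_d$ and $N_d$ are suffixes of words in $S_d$. By Lemma 9(1), their runs from $q$ restrict to runs of the pieces. So $P_d\cdot q$ and $N_d\cdot q$ differ only within active pieces, and they agree with $q$ on frozen nodes. If no piece is active, then $q_\gamma=ey_\gamma\cdot q=q$.

Now let $\pi$ be the only active piece. We show that there is one state, independent of $\gamma$, that $q_\gamma$ must equal if it differs from $q$.

Compare two runs of $e\,t_{d+1}^\gamma h_d^{x_d}$. The *base run* starts in $N_d\cdot q$ and ends in $q$. The *perturbed run* starts in $P_d\cdot q$ and ends in $q_\gamma$. They agree on every subtree disjoint from $\pi$. Hence the frozen nodes at the bottom of $\pi$ keep their values, and $\pi$ follows its own run. By Lemma 9(2) it ends in $q|_\pi$. If $\pi$ is the top piece, then $q_\gamma=q$.

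Otherwise the root of $\pi$ is an operand of a frozen node $g$. The other operand of $g$ keeps its value. The update of $g$ therefore has the form $g\leftarrow\beta\vee g$ at all steps, or the form $g\leftarrow\alpha\wedge g$ at all steps. So $g$ changes at most once in the perturbed run. If it does not change, the two runs agree outside $\pi$, and $q_\gamma=q$.

Suppose that $g$ changes. We already know that $q_\gamma$ agrees with $q$ on the proper descendants of $g$. Let $\psi'$ be $\psi$ with the subformula at $g$ replaced by the constant opposite to $q(g)$. Let $q'$ be the restriction of $q$ to the nodes of $\psi'$, still with the old value at $g$. We show that on these nodes $q_\gamma$ equals the state $e\cdot q'$ computed in $\psi'$, which does not depend on $\gamma$.

Read the word $e\,e\,y_\gamma\,e$ from right to left on the nodes of $\psi'$, starting in $q'$. Give $g$ its old value during the first $\tau$ steps and its new value afterwards. Call the final state $Z(\tau)$, and let $\tau_1=|ey_\gamma e|$.

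- For $\tau=0$ this is an ordinary run of $\psi'$. Since $eey_\gamma e\approx e$, we get $Z(0)=e\cdot q'$.
- For $\tau=\tau_1$, the first $\tau_1$ steps follow the run of $ey_\gamma e$ from $q$ in $\psi$, by Lemma 9(1), and they return to $q'$. So $Z(\tau_1)=e\cdot q'$.

The formula is a tree, and all updates other than negation are monotone. The final value of each node is therefore a monotone or an antitone function of the sequence of values given to $g$. That sequence varies monotonically with $\tau$. As the two extreme states coincide,
$$Z(\tau)=e\cdot q'\qquad\text{for all }0\le\tau\le\tau_1 .$$

Finally, let $\tau$ be $|N_de|$ plus the number of steps of the perturbed run before $g$ changes. Then $\tau<\tau_1$. After $|N_de|$ steps, the computation of $Z(\tau)$ is in the restriction of $N_d\cdot q$. This is also the restriction of $P_d\cdot q$, since $\pi$ lies below $g$. The computation then follows the perturbed run and reaches the restriction of $q_\gamma$.

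The last factor $e$ leaves this state unchanged. Indeed $e\cdot q_\gamma=q_\gamma$ in $\psi$, and $g$ keeps its value in that run because its proper descendants start as in $q$. So the restriction of $q_\gamma$ is $Z(\tau)=e\cdot q'$, as claimed. ∎
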